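# Short Proofs that Learning Accurate Belief Nets is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Greiner showed that it is NP-hard to choose the CPtables of a given belief net structure so as to maximize the conditional likelihood of a set of queries. We prove this by a reduction from 3SAT that needs no gadgets: the structure is naive Bayes over binary variables, each clause becomes two queries, and the analysis is one union bound. We also obtain their two other theorems, on finding small nets, from a single reduction. Finally, a variant of the first argument shows that maximizing conditional likelihood is hard even for complete data.

## 1 Introduction

A belief net that is built to answer queries should be judged by the answers it gives. Zhou and Greiner [ZG], following [GGS97], developed this view and identified three computational obstacles to it. Two concern finding the smallest net that answers some given queries correctly. The third concerns filling in the tables of a given structure so as to maximize conditional likelihood. We treat this last result as the main theorem, as it motivates the hill-climbing algorithms of [ZG, GZ02, GSSZ05].

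A natural way to prove it is to make the net simulate a Boolean circuit. We show that no circuit is needed, because the evidence of a query can already express a clause. To demand that "if this clause is false, then the class is 1" is to demand that every instance of class 0 satisfies the clause. If the formula is unsatisfiable, these demands leave no room for class 0. A second copy of the formula leaves no room for class 1.

Section 2 gives the definitions and discusses earlier work. Section 3 proves the two theorems on small nets. Section 4, which can be read independently of Section 3, proves the main theorem and then extends it to complete data. Theorems 1–3 are numbered as in [ZG].

## 2 Framework

### 2.1 Overview of Belief Nets

A *structure* is a directed acyclic graph whose nodes are variables, each with a finite set of at least two values. A *belief net* $B$ adds a *CPtable* to each node, giving the distribution of that node for each assignment to its parents. The joint distribution $P_B$ is the product of these tables. A *naive Bayes* structure consists of a root, its children, and no other nodes or arcs.

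A *query* asks for the probability of an assignment $\mathbf{x}$ given an assignment $\mathbf{y}$, called the *evidence*. The net's *answer* is $P_B(\mathbf{x}\mid\mathbf{y})$, which is defined when $P_B(\mathbf{y})>0$.

### 2.2 Learning Contexts

A *labeled query* $\langle \mathbf{x};\mathbf{y};p\rangle$ specifies the desired answer $p$. A net *entails* (or is *consistent with*) a set of labeled queries if it gives the desired answer to each one.

An *implicitly-labeled query* $\langle\mathbf{x};\mathbf{y}\rangle$ records only that $\mathbf{x}$ was the outcome on evidence $\mathbf{y}$. The *score* of $B$ on a set $IQ$ of such queries is the empirical conditional log likelihood

$$\widehat{\mathrm{CLL}}(B)\;=\;\frac{1}{|IQ|}\sum_{\langle\mathbf{x};\mathbf{y}\rangle\in IQ}\ln P_B(\mathbf{x}\mid\mathbf{y}).$$

We take it to be $-\infty$ if some answer is zero or undefined. The score is never positive, and it is 0 exactly when every answer is 1.

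The only outside results we use are that the following two problems are NP-hard [GJ79].

* **3SAT:** decide whether a CNF formula, with three distinct variables in each clause, is satisfiable.
* **Vertex Cover:** given a graph, find the least size of a set of vertices that meets every edge.

### 2.3 Contrast with other Proofs

The paper [ZG] defers its proofs to a technical report [ZG99], which we were unable to consult. The closest published proof of Theorem 3 that we know is the one for classifiers in [GSSZ05], the journal version of [GZ02]. We describe it from memory. It adapts Cooper's reduction [Coo90], with a node for each variable of a 3CNF formula, a node for each clause, and a chain of conjunction nodes. Some queries force the tables to act as the intended logic gates, and a final query demands that the output be true.

We keep the outline of that proof: reduce from 3SAT and ask whether score 0 can be reached. We drop the clause nodes, the conjunction chain, the queries that program the gates, and the need to check that those queries do so. Our argument for unsatisfiable formulas never examines a table, as it applies to every probability distribution. Moreover, inference in our nets is trivial, whereas Cooper's nets were designed to make it hard.

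Enforcing a clause by giving its negation probability zero is an old idea. It is the reason that satisfiability in probabilistic logic is NP-hard [Nil86, GKP88]. Our contribution is to attach such constraints to each value of a class variable, so that a naive Bayes net can meet them while all the evidence keeps positive probability. Valtorta and Loveland [VL92] had already shown that fitting parameters can be hard on trees, under the different criterion of agreement with test cases.

For complete data, Wettig et al. [WGR+03] and Roos et al. [RWG+05] showed that maximizing conditional likelihood reduces to logistic regression for a class of structures that includes naive Bayes. The latter paper also shows that other structures can have non-global local maxima. Theorem 4 complements these results, and we know of no earlier proof of it.

## 3 Learning in the ULQS Model

In the "unlabeled queries plus samples" model of [ZG], a learner can save samples by first shrinking the net. This raises the question of how small a net can be while still giving the right answers.

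**Definition 1** *The* size *of a net is the number of free parameters in its CPtables. A* subset *of $B$ is a net on the same nodes that uses only arcs of $B$.* ∎

**Theorem 1 ([ZG])** *The following task is NP-hard: given labeled queries $LQ$ and a net $B$ that entails them, find a subset of $B$ of least size that entails $LQ$.*

**Theorem 2 ([ZG])** *The following task is NP-hard: given labeled queries $LQ$, find a net of least size that entails $LQ$. It remains so when the labels come from a distribution that gives positive probability to the evidence of every query.*

**Proof of both theorems.** Take a graph with vertex set $U$, where $|U|=n$, and let $\tau$ be the least size of a vertex cover. Use binary variables $C$ and $X_u$ for $u\in U$, and let $LQ$ be

$$P(C=1)=\tfrac12,\qquad\quad P(C=1\mid X_u=1,\,X_v=1)=1\quad\text{for each edge } uv .$$

For $S\subseteq U$, define a net $B_S$ as follows. The node $C$ is a fair coin. For $u\in S$, the node $X_u$ is a child of $C$ that copies it. Every other $X_u$ is a fair coin with no parents. This net has size $n+1+|S|$ and is a subset of $B_U$. If $S$ is a cover, the evidence for each edge has positive probability and forces $C=1$, so $B_S$ entails $LQ$. In particular, $B_U$ serves as the given net in Theorem 1 and as the distribution in Theorem 2.

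Now take any net that entails $LQ$, possibly with additional variables. Let $S$ be the set of $u$ for which $X_u$ lies in the connected component of $C$, ignoring arc directions. If an edge $uv$ missed $S$, then $C$ would be independent of $(X_u,X_v)$, and the answer for that edge would be $\frac12$. So $S$ is a cover. The component has at least $|S|+1$ nodes, and hence at least $|S|\ge\tau$ arcs. A node with $d$ parents has at least $2^d\ge 1+d$ free parameters, so

$$\text{size}\;\ge\;\#\text{nodes}+\#\text{arcs}\;\ge\;n+1+\tau .$$

The least size is therefore $n+1+\tau$ in both tasks, and solving either one reveals $\tau$. ∎

If size counts all table entries rather than free parameters, both bounds double and the proof is otherwise unchanged.

## 4 Learning in the ILQ Model

In the "implicitly-labeled queries" model, the learner receives a structure and a set $IQ$, and chooses only the CPtables.

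### 4.1 The Main Theorem

**Theorem 3 ([ZG])** *The following task is NP-hard: given a structure and a set of implicitly-labeled queries, find CPtables that maximize $\widehat{\mathrm{CLL}}$.*

We prove this already for naive Bayes structures over binary variables, where every query asks about the root given three of its children.

**Proof.** Let $\varphi$ be a 3SAT instance with $n$ variables and $m\ge1$ clauses. The root is $C$. Its children form two blocks, $\mathbf{X}^0$ and $\mathbf{X}^1$, each a copy of the $n$ variables of $\varphi$. Let $F^c_j$ be the assignment to three nodes of $\mathbf{X}^c$ that falsifies clause $j$. The $2m$ queries are

$$\langle\, C=1-c\;;\;F^c_j\,\rangle\qquad\text{for } c\in\{0,1\},\ \ 1\le j\le m .$$

*Suppose an assignment $\mathbf{a}$ satisfies $\varphi$.* Make $C$ a fair coin. Given $C=c$, set $\mathbf{X}^c=\mathbf{a}$ and fill the other block with independent fair coins. Then $F^c_j$ is impossible when $C=c$, and has probability $1/8$ when $C=1-c$. So every answer is 1, and the score is 0.

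*Suppose $\varphi$ is unsatisfiable.* Then, for each $c$, at least one of the events $F^c_1,\dots,F^c_m$ always occurs. Let $B$ be any net with finite score. Using $-\ln(1-t)\ge t$, then $P_B(F_j^c)\le 1$, and then the union bound,

$$-2m\,\widehat{\mathrm{CLL}}(B)\;\ge\;\sum_{c,j}P_B(C=c\mid F^c_j)\;\ge\;\sum_{c,j}P_B(C=c,\;F^c_j)\;\ge\;\sum_{c}P_B(C=c)\;=\;1. \tag{1}$$

So every net scores at most $-1/(2m)$.

To decide whether $\varphi$ is satisfiable, we therefore ask for optimal tables and check whether all $2m$ answers are 1. The check takes polynomial time, since Bayes' rule gives each answer from eight table entries. ∎

**Example 1** *For $n=4$, the clause $x_1\vee\neg x_2\vee x_4$ contributes the following two rows of data, where $\star$ marks an unobserved value.*

| $X^0_1$ | $X^0_2$ | $X^0_3$ | $X^0_4$ | $X^1_1$ | $X^1_2$ | $X^1_3$ | $X^1_4$ | $C$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
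| 0 | 1 | ⋆ | 0 | ⋆ | ⋆ | ⋆ | ⋆ | 1 |
| ⋆ | ⋆ | ⋆ | ⋆ | 0 | 1 | ⋆ | 0 | 0 |

The proof also gives the following at no further cost.

**Conventions:** The optimizer needs to succeed only when $\varphi$ is satisfiable, since otherwise no tables pass the check. So the task is hard even when some net of the given structure is promised to predict every outcome with certainty. For the same reason, it does not matter whether the maximum is attained on other inputs. Nor does it matter if undefined answers are assigned values in $[0,1]$. A query with $P_B(F_j^c)=0$ then contributes a nonnegative amount to the left side of (1), while its term $P_B(C=c,F_j^c)$ is zero.

**Approximation:** It is NP-hard even to find tables whose score is less than $1/|IQ|$ below the supremum. If $\varphi$ is satisfiable, such tables make the first sum in (1) smaller than 1, because the first inequality holds for every formula. If $\varphi$ is unsatisfiable, no tables do so. This remains true when all table entries must be positive, since in the satisfiable case the supremum is still 0, by continuity.

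### 4.2 Complete Data

The queries above leave most variables unobserved. If we allow variables with many values, the same two-copy idea works with no missing values at all.

**Theorem 4** *The task in Theorem 3 is NP-hard for the five-node structure*

$$I\to V\leftarrow C\to K\leftarrow J,$$

*even when every query asks about the binary variable $C$ given all four other variables.*

**Proof.** Take $\varphi$ as before. The values of $I$ are the pairs $(c,i)$, and those of $J$ are the pairs $(c,j)$, where $c\in\{0,1\}$, $1\le i\le n$ and $1\le j\le m$. Let $V\in\{0,1\}$ and $K\in\{1,2,3\}$.

Suppose the $k$th literal of clause $j$ is falsified by $x_i=v$. For each $c$, let $E^c_{jk}$ be the assignment

$$I=(c,i),\quad V=v,\quad J=(c,j),\quad K=k,$$

and include the query $\langle C=1-c\,;\,E^c_{jk}\rangle$. This gives $6m$ queries. Writing $\theta_V$ and $\theta_K$ for the tables of $V$ and $K$, we have

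$$P_B(C=d,\,E^c_{jk})\;=\;P_B(I=(c,i))\;P_B(J=(c,j))\;P_B(C=d)\;\theta_V(v\mid d,(c,i))\;\theta_K(k\mid d,(c,j)). \tag{2}$$

*Suppose $\mathbf{a}$ satisfies $\varphi$.* Let $\theta_V(\cdot\mid c,(c,i))$ put all its mass on $a_i$. Let $\theta_K(\cdot\mid c,(c,j))$ put all its mass on the position of a literal of clause $j$ that is true under $\mathbf{a}$. Make all other rows, and the three roots, uniform. Then (2) is positive for $d=1-c$. It is zero for $d=c$, since a literal cannot be both false and true under $\mathbf{a}$. So every answer is 1.

*Suppose $\varphi$ is unsatisfiable.* Let $B$ be any net with this structure and finite score, and choose $c$ with $P_B(C=c)\ge\frac12$. Since every row of a table sums to 1, we can choose, for each $i$ and $j$, values $a_i$ and $k_j$ with

$$\theta_V(a_i\mid c,(c,i))\ge\theta_V(a_i\mid 1-c,(c,i)),\qquad \theta_K(k_j\mid c,(c,j))\ge\theta_K(k_j\mid 1-c,(c,j)).$$

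The assignment $(a_1,\dots,a_n)$ falsifies some clause $j$, and in particular its $k_j$th literal. For the evidence $E^c_{jk_j}$, each factor of (2) is therefore at least as large for $d=c$ as for $d=1-c$. The answer to that query is at most $\frac12$.

So we can again decide $\varphi$ by checking, using (2), whether optimal tables answer every query with 1. ∎

## 5 Conclusions

**Future Work:** Theorem 4 uses two variables whose domains grow with the formula. Our arguments do not settle the case of complete data when both the domain sizes and the number of parents are bounded.

**Contributions:** We have given direct proofs of all three hardness theorems of [ZG]. The two theorems on small nets follow from counting the arcs in one connected component. The main theorem follows from writing each clause as two queries and applying a union bound. That proof also shows that the difficulty is present in binary naive Bayes nets, where inference is easy.

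## References

[Coo90] G. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42:393–405, 1990.

[GGS97] R. Greiner, A. Grove, and D. Schuurmans. Learning Bayesian nets that perform well. In *UAI-97*, 1997. arXiv:1302.1542.

[GJ79] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[GKP88] G. Georgakopoulos, D. Kavvadias, and C. Papadimitriou. Probabilistic satisfiability. *Journal of Complexity*, 4:1–11, 1988.

[GSSZ05] R. Greiner, X. Su, B. Shen, and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. *Machine Learning*, 59(3):297–322, 2005.

[GZ02] R. Greiner and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. In *AAAI-02*, 2002.

[Nil86] N. Nilsson. Probabilistic logic. *Artificial Intelligence*, 28(1), 1986.

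[RWG+05] T. Roos, H. Wettig, P. Grünwald, P. Myllymäki, and H. Tirri. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59(3), 2005.

[VL92] M. Valtorta and D. Loveland. On the complexity of belief network synthesis and refinement. *International Journal of Approximate Reasoning*, 7, 1992.

[WGR+03] H. Wettig, P. Grünwald, T. Roos, P. Myllymäki, and H. Tirri. When discriminative learning of Bayesian network parameters is easy. In *IJCAI-03*, 2003.

[ZG] W. Zhou and R. Greiner. Learning accurate belief nets. Manuscript, Department of Computing Science, University of Alberta.

[ZG99] W. Zhou and R. Greiner. Learning accurate belief nets. Technical report, University of Alberta, 1999.
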